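# Labeled Vietoris-Rips Complexes Are Universal, up to 2-Spheres, in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct examples that limit any extension of the recovery guarantee for the labeled Čech complex to its Vietoris-Rips substitutes. Up to homotopy and a wedge of 2-spheres, every finite connected simplicial complex is the plain labeled Vietoris-Rips complex of a linearly separable dataset in $\mathbb R^3$. It is also a component of a locally scaled complex in the plane, for any prescribed neighbor count and any multiplier above $\sqrt2$. Both dimensions are optimal: one dimension lower, all fundamental groups are free.

## 1 Introduction

Ramamurthy, Varshney and Mody [1] compare classifiers with datasets through the topology of their decision boundaries. They give sampling conditions, based on [2] and revisited in [3], under which a *labeled Čech* (LČ) complex has the homotopy type of the boundary. For computation they substitute two other complexes, the *plain* and the *locally scaled labeled Vietoris-Rips* complexes (P-LVR and LS-LVR). The local scaling follows [4]. The guarantee in [1] covers neither substitute.

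An LČ complex is homotopy equivalent to a union of balls in $\mathbb R^d$ [1, Lemma 1]. Whatever the sample, its homology therefore vanishes in degrees $d$ and above, and is torsion-free when $d\le3$. In this paper we ask whether the LVR complexes obey any such constraint. We find the exact dimension in which each becomes universal, up to 2-spheres.

The closest earlier work concerns unlabeled points. Chambers, de Silva, Erickson and Ghrist [5] show that planar Rips complexes have free fundamental groups; see [6] for higher dimensions. They also obtain every finitely presented group, up to a free factor, from planar *quasi*-Rips complexes, in which edges of intermediate length may be chosen at will. An LVR complex allows no such choice, since the data determine every edge. Adamaszek [7] computes the clique complex of the square of a subdivided graph, and we use his result as Lemma 1. Our geometric realization adapts the classical use of the moment curve to build neighborly families (see [8]). It is related to the quadratic lower bound for unions of unit balls in [9].

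The paper makes three contributions.

1. **Universality.** Let $K$ be a finite connected simplicial complex. Up to a wedge of 2-spheres, $K$ is the homotopy type of the P-LVR complex of two tight, linearly separable clusters in $\mathbb R^3$ (Theorem 1). It is also the homotopy type of a component of an LS-LVR complex, for every neighbor count $k$. Here the multiplier $\kappa$ may be any number above $\sqrt2$ in the plane, and any number above $1$ in higher dimensions (Theorem 2).
2. **Optimality.** P-LVR complexes in the plane and LS-LVR complexes on the line have free fundamental groups (Theorem 3). Neither dimension in item 1 can be lowered.
3. **Limits on recovery and computation.** Fix $k$ and a $\kappa$ in the range above, and suppose that both class densities lie between positive constants on some ball. With probability tending to one, the LS-LVR complex of $n$ random samples has order $n$ components of each type in item 1. A similar statement holds for noiseless labels when $d\ge3$, with $\kappa>\sqrt2$ required if $d=3$ (Theorem 4). Deciding whether a P-LVR complex in $\mathbb R^3$ has homology in a given degree is NP-hard (Corollary 1).

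We study the complexes as defined in [1, Section 3], without the cap of 20 neighbors used in its experiments.

## 2 Labeled Vietoris-Rips Complexes and Universality

This section recalls the two complexes and constructs the examples.

### 2.1 Notation

A *labeled set* is a finite set of distinct points divided into classes $X$ and $Y$. Write $\mathrm{Cl}(\Gamma)$ for the clique complex of a graph $\Gamma$. For a bipartite graph $G$ on $X\cup Y$, let $L(G)$ be the clique complex of the graph that joins vertices at $G$-distance one or two.

**Definition 1** ([1]). The *P-LVR complex* at scale $\theta$ is $L(G)$, where $x\in X$ and $y\in Y$ are adjacent in $G$ when $|x-y|\le\theta$. The *LS-LVR complex* with parameters $(k,\kappa)$ uses instead the condition
$$|x-y|\le\kappa\sqrt{\rho_x\rho_y}.$$
Here $\rho_v$ is the distance from $v$ to the $k$th nearest point of the other class.

**Definition 2.** Let $K$ be a finite connected simplicial complex. A space is *$K$ plus spheres* if it is homotopy equivalent to the wedge of $K$ with finitely many 2-spheres.

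Such a space has $K$ as a homotopy retract. It has the same fundamental group as $K$, and the same homology in every degree other than two.

### 2.2 Encoding a Complex by Polynomials

**Plan of the construction:** Lemma 1 reduces the problem to realizing the vertex-edge incidence graph of an arbitrary graph. Lemma 2 encodes that incidence graph by the signs of quartic polynomials. Prescribing the four roots of a quartic would take four parameters, while a point of $\mathbb R^3$, or a planar point with its local scale, has only three. We save one by fixing the ratio of the two larger roots and placing the vertices in geometric progression.

Let $I(\Gamma)$ be the bipartite graph whose classes are the vertices and the edges of $\Gamma$, with each edge adjacent to its two endpoints.

**Lemma 1** (Adamaszek [7]). *If $\Gamma$ is connected, then $L(I(\Gamma))$ is $\mathrm{Cl}(\Gamma)$ plus spheres.*

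*Proof.* Every face lies in one of the following:

- (a) a clique of $\Gamma$;
- (b) a vertex $v$ together with all edges at $v$;
- (c) a triple $\{u,v,e\}$ with $e=uv$;
- (d) the three edges of a triangle of $\Gamma$.

Faces of type (d) are maximal. Remove their interiors. The simplex (b) at $v$ meets the other remaining faces only in the tree formed by the segments $\{v,e\}$, so it deformation retracts to that tree. Each triangle (c) then collapses to $uv$, which leaves $\mathrm{Cl}(\Gamma)$. The boundary of a removed face is carried to the boundary of a triangle of $\mathrm{Cl}(\Gamma)$, which is null-homotopic. Restoring the face therefore adds a 2-sphere. ∎

Every finite complex is homeomorphic to $\mathrm{Cl}(\Gamma)$, where $\Gamma$ is the one-skeleton of its barycentric subdivision. So fix a connected graph $\Gamma$ on $\{1,\dots,m\}$ with $m\ge2$; if $K$ is a point, use a single edge.

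For small $q>0$ put $t_l=q^{m+1-l}$. For an edge $e=\{a,b\}$ with $a<b$, put
$$\lambda_e=\tfrac43+\tfrac{a}{3m},\qquad \sigma_e=\lambda_et_b,\qquad p_e=\sigma_e^2t_a,\qquad c_e=\tfrac34\sigma_e^2t_a^2,$$
and define
$$g_e(t)=c_e-2p_et+\sigma_e^2t^2-3\sigma_et^3+2t^4,\qquad S_e(t)=(\sigma_e^2+t^2)(t_a^2+t^2).$$

**Lemma 2.** *There are absolute constants $c,q_0>0$ such that, for $q<q_0$, we have $g_e(t_l)\le-cS_e(t_l)$ if $l\in e$ and $g_e(t_l)\ge cS_e(t_l)$ otherwise.*

*Proof.* We can write
$$g_e(t)=\sigma_e^2\,(t-\tfrac12t_a)(t-\tfrac32t_a)-3\sigma_et^3+2t^4 .$$
Keeping the dominant terms gives the following values, each with an error $O(q)$ whose constant is absolute.

| | $l<a$ | $l=a$ | $a<l<b$ | $l=b$ | $l>b$ |
|---|---|---|---|---|---|
| $g_e(t_l)/S_e(t_l)$ | $\frac34$ | $-\frac18$ | $1$ | $\frac{(\lambda_e-1)(\lambda_e-2)}{\lambda_e^2+1}$ | $2$ |

Since $\lambda_e\in[\frac43,\frac53]$, the fourth entry is at most $-\frac1{17}$. ∎

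### 2.3 The Plain Complex

**Theorem 1.** *Let $K$ be a finite connected simplicial complex and let $\delta>0$. There is a labeled set in $\mathbb R^3$, with $X$ within $\delta$ of $(0,0,0)$ and $Y$ within $\delta$ of $(0,1,0)$, whose P-LVR complex at scale $1$ is $K$ plus spheres.*

*Proof.* Let $x(t)=(t,\frac12t^2,\frac38t^3)$, and take the points
$$x_l=x(t_l),\qquad y_e=\big(\tfrac18p_e,\;h_e,\;\tfrac12\sigma_e\big),\qquad h_e=\big(1+\tfrac18c_e-\tfrac1{64}p_e^2-\tfrac14\sigma_e^2\big)^{1/2}.$$
Then $|y_e|^2=1+c_e/8$, so
$$|x(t)-y_e|^2-1=\tfrac18c_e-\tfrac14p_et+(1-h_e)t^2-\tfrac38\sigma_et^3+\tfrac14t^4+\tfrac9{64}t^6 .$$
We have $1-h_e=\sigma_e^2/8+O(\sigma_e^4)$ and $\sigma_e^4t^2+t^6\le(\sigma_e^2+t^2)S_e(t)$. Hence
$$|x_l-y_e|^2-1=\tfrac18g_e(t_l)+O(q^2)\,S_e(t_l).\tag{1}$$
By Lemma 2, for $q$ below an absolute constant, $|x_l-y_e|<1$ if $l\in e$ and $|x_l-y_e|>1$ otherwise. The bipartite graph is thus $I(\Gamma)$, and Lemma 1 applies. The two classes converge to the stated points as $q\to0$. ∎

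*Remark.* On these data the LČ complex is empty or a single simplex at every radius $\epsilon>\delta$. The part of the P-LVR complex spanned by $X$ is exactly $\mathrm{Cl}(\Gamma)$. So every connected clique complex is isomorphic to a Dowker-Rips complex, in the sense of [10], of two point sets in $\mathbb R^3$.

### 2.4 The Locally Scaled Complex

The local scales are dictated by the data. We control them by adding small groups of points that have no edges to the rest.

**Lemma 3.** *Let $\kappa>1$. Give each point $v$ of a labeled set in $\mathbb R^d$ a number $r_v>0$, and suppose that:*

1. *$|x-y|>\max(r_x,r_y)$ and $|x-y|\neq\kappa\sqrt{r_xr_y}$ for all $x\in X$ and $y\in Y$;*
2. *each $v$ has a point $P_v$ with $|P_v-v|=r_v$ and $|P_v-v'|>r_{v'}$ for all $v'\ne v$.*

*Let $G$ be the graph defined by $|x-y|<\kappa\sqrt{r_xr_y}$. For every $k$, points can be added so that the LS-LVR complex is the disjoint union of $L(G)$ and some simplices, and no defining inequality is an equality.*

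*Proof.* By condition 2, the $P_v$ are distinct from each other and from the data. Fix a unit vector $w$. For each $v$, add $k$ points of one class within $\eta^2$ of $P_v$, and $k$ points of the other class within $\eta^2$ of $P_v+\eta w$.

As $\eta\to0$, conditions 1 and 2 give $\rho_v\to r_v$ for the original points. These points therefore induce $G$. The added points have $\rho=\eta(1+o(1))$. Since $\kappa>1$, each added group forms a complete bipartite graph. Every other pair involving an added point stays a fixed distance apart while its threshold tends to zero. Finally, $L$ of a complete bipartite graph is a simplex. ∎

The next lemma supplies the points $P_v$ for data lying close to a curve.

**Lemma 4.** *Let $u(t)\in\mathbb R^d$ and $r(t)>0$ be smooth near $0$, and put $\Phi(P,t)=|P-u(t)|^2-r(t)^2$. Suppose that $\Phi=\partial_t\Phi=0<\partial_t^2\Phi$ at $(P_0,0)$, and that $P_0-u(0)$ and $u'(0)$ are linearly independent.*

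*Consider finitely many pairs $(v,r_v)$, depending on $q$, with both coordinates within $\varepsilon_v$ of those of $(u(s_v),r(s_v))$. Assume that the $s_v$ are distinct, that $s_v,\varepsilon_v\to0$ as $q\to0$, and that*
$$\varepsilon_v+\varepsilon_{v'}=o\big((s_v-s_{v'})^2\big)\qquad(v\ne v').$$
*Then for small $q$ these pairs satisfy condition 2 of Lemma 3 among themselves, with $P_v\to P_0$.*

*Proof.* The gradients of $\Phi$ and $\partial_t\Phi$ in $P$ are $2(P-u)$ and $-2u'$. The implicit function theorem gives a smooth $P(t)$ with $P(0)=P_0$ and $\Phi=\partial_t\Phi=0$ at $(P(t),t)$. By Taylor's theorem there is $c>0$ such that, for small $t$ and $t'$,
$$|P(t)-u(t')|\ge r(t')+c(t-t')^2 .$$
Let $P_v$ be the point nearest to $P(s_v)$ on the sphere of radius $r_v$ about $v$. Then $|P_v-P(s_v)|\le2\varepsilon_v$, and so
$$|P_v-v'|-r_{v'}\ge c(s_v-s_{v'})^2-2\varepsilon_v-2\varepsilon_{v'}>0 .\qquad∎$$

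Put $\kappa_2=\sqrt2$, and $\kappa_d=1$ for $d\ge3$.

**Theorem 2.** *Let $K$ be a finite connected simplicial complex, and let $k\ge1$, $d\ge2$ and $\kappa>\kappa_d$. There is a labeled set in $\mathbb R^d$ whose LS-LVR complex has one component that is $K$ plus spheres, all other components being simplices. There is also a linearly separable set in $\mathbb R^{d+1}$ with this property. In both cases the complex is unchanged by small perturbations of the points.*

*Proof.* Put $s=1/\kappa$. We realize $I(\Gamma)$ with suitable numbers $r_v$ and apply Lemma 3.

In both cases below, the points of $X$ lie exactly on a smooth curve, at parameters $t_l$. The point $y_e$ lies within $O(q\sigma_e^2)$ of a second smooth curve, at parameter $\sigma_e$. For fixed $m$ and distinct edges $e,e'$, the difference $|\sigma_e-\sigma_{e'}|$ is at least a constant multiple of $\max(\sigma_e,\sigma_{e'})$. The error condition of Lemma 4 therefore holds for each class.

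*The case $d\ge3$.* It suffices to work in $\mathbb R^3$. Use the points of Theorem 1 with every $r_v=s<1$. Then $\kappa\sqrt{r_xr_y}=1$, so the graph is $I(\Gamma)$ and condition 1 holds for small $q$.

For $X$, take the curve $x(t)$ and $P_0=(0,-s,0)$. This gives $\Phi(P_0,t)=(1+s)t^2+O(t^3)$. For $Y$, take the curve $(0,\sqrt{1-\sigma^2/4},\sigma/2)$ and $P_0=(0,1+s,0)$. This gives $\Phi(P_0,\sigma)=\frac14(1+s)\sigma^2+O(\sigma^3)$. Lemma 4 applies to both. Each $P_0$ is at distance $1+s>s$ from the limit point of the other class, so condition 2 also holds across classes.

*The case $d=2$.* Identify the plane with $\mathbb C$. Put $\omega=\exp(\mathrm i\pi/4)$ and
$$\xi_l=t_l-\tfrac32\mathrm i\,t_l^3,\qquad A_l=1-2t_l^4,\qquad \zeta_e=p_e+\mathrm i\sigma_e,\qquad B_e=1-c_e .$$
Take
$$x_l=\frac{\omega\xi_l}{1+\omega\xi_l},\quad r_{x_l}=\frac{sA_l}{|1+\omega\xi_l|^2},\qquad y_e=\frac1{1+\bar\omega\zeta_e},\quad r_{y_e}=\frac{sB_e}{|1+\bar\omega\zeta_e|^2}.$$
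Since
$$y_e-x_l=\frac{1-\xi_l\zeta_e}{(1+\omega\xi_l)(1+\bar\omega\zeta_e)},$$
the quantity $|x_l-y_e|^2-\kappa^2r_{x_l}r_{y_e}$ has the same sign as
$$\begin{aligned}|1-\xi_l\zeta_e|^2-A_lB_e&=g_e(t_l)+p_e^2t_l^2+\tfrac94t_l^6(\sigma_e^2+p_e^2)-2c_et_l^4\\&=g_e(t_l)+O(q^2)\,S_e(t_l).\end{aligned}$$
By Lemma 2 the graph is $I(\Gamma)$. As $q\to0$ the classes tend to $0$ and $1$, and every $r_v$ tends to $s<1$. So condition 1 holds.

The curve carrying $X$ agrees to second order with
$$u(t)=\frac{\omega t}{1+\omega t},\qquad r(t)=\frac{s}{|1+\omega t|^2}.$$
Because $\bar\omega\,\mathrm i=\omega$, we may take $(1-u(\sigma),r(\sigma))$ as the curve for $Y$. By the symmetry $z\mapsto1-z$, it is enough to check Lemma 4 for $(u,r)$.

Since $\sqrt2s<1$, there is $\psi\in(0,\pi/2)$ with $\cos\psi=\sqrt2s$. Let $P_0=s\,\omega\exp(\mathrm i\psi)$, which is not parallel to $u'(0)=\omega$. Then $|P_0|=s$ and $\operatorname{Re}(\bar P_0\omega)=\sqrt2s^2$. Hence
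$$\begin{aligned}|1+\omega t|^2\,\Phi(P_0,t)&=|P_0+(P_0-1)\omega t|^2-\frac{s^2}{1+\sqrt2t+t^2}\\&=\big(|P_0-1|^2-s^2\big)t^2+O(t^3).\end{aligned}$$
Moreover $\operatorname{Re}P_0=s(\cos\psi-\sin\psi)/\sqrt2<s^2<\frac12$, so $|P_0-1|>s$. This inequality gives both $\partial_t^2\Phi>0$ and condition 2 across classes.

*Stability and separability.* The scales $\rho_v$ depend continuously on the points, and no defining inequality is an equality. So small perturbations do not change the graph. In particular, we may place the set in $\mathbb R^d\times\{0\}$, raise $X$ slightly and lower $Y$ slightly. ∎

## 3 Optimality of the Dimensions

This section shows that fundamental groups are free one dimension lower. As in [5], we compare the complex with a subset of the plane. A new difficulty is that the two-hop rule fills hexagons, and a hexagon can surround other parts of the graph.

### 3.1 A Criterion for Freeness

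Let $G$ be a connected bipartite graph with at least one edge. Call a closed walk *short* if its length is 2, 4 or 6. Call a subgraph *trivial* if all its closed walks are null-homotopic in $L(G)$.

**Lemma 5.** *The group $\pi_1(L(G))$ is the quotient of $\pi_1(G)$ by the normal subgroup generated by the short walks.*

*Proof.* Skipping every other vertex of a short walk is a homotopy in $L(G)$. It leaves a closed walk of length at most three, which is null-homotopic in a clique complex. Conversely, replace each two-hop edge by a path of length two in $G$. This is also a homotopy in $L(G)$, and it sends the boundary of every triangle to a short walk. ∎

For a short walk $C$, let $N_C$ be the set of vertices adjacent in $G$ to a vertex of $C$. It contains the vertices of $C$. Let $A_C$ be the subgraph formed by the edges with an endpoint in $N_C$.

**Lemma 6.** *The subgraph $A_C$ is trivial.*

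*Proof.* For each $v\in N_C$, fix a neighbor $c(v)$ on $C$. A closed walk in $A_C$ splits into paths of length one or two between vertices $v,v'\in N_C$. If the length is one, then $c(v)$ and $c(v')$ have different classes and are joined in $C$ by at most three edges. If the length is two, they have the same class and are joined by at most two edges.

In either case, the path, the edges $vc(v)$ and $v'c(v')$, and the joining path form a short walk. So the original closed walk is homotopic to one in the subgraph traced by $C$. That subgraph has at most six edges, and is therefore trivial. ∎

Suppose now that $G$ is drawn in the plane with segments or semicircles as edges, any two of which meet in finitely many points. Let $\Omega_C$ be the drawing of $C$ together with the bounded components of its complement. This set is simply connected.

**Lemma 7.** *Suppose that each point $p$ of the drawing has a connected subgraph $H_p\subseteq G$ such that:*

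1. *$H_p$ contains every edge drawn through $p$;*
2. *$H_p\subseteq A_C$ whenever $C$ is short and $p\in\Omega_C$.*

*Then $\pi_1(L(G))$ is free.*

*Proof.* Each $H_p$ is trivial, as we see by letting $C$ run back and forth along an edge through $p$. View the drawing as a connected plane graph $D$, whose nodes are the vertices and the crossing points. Let $W$ be the union of all the $\Omega_C$. It consists of $D$ and some of its bounded faces, so $\pi_1(W)$ is free. Short walks are null-homotopic in $W$. By Lemma 5, the drawing induces a homomorphism $f:\pi_1(L(G))\to\pi_1(W)$.

We construct a left inverse. Choose a vertex $h_p\in H_p$ for each node $p$. An edge $pp'$ of $D$ lies on a unique edge $xy$ of $G$. Map it to a path in $H_p$ from $h_p$ to $x$, followed by a path in $H_{p'}$ from $x$ to $h_{p'}$. A face of $D$ contained in $W$ lies, with its boundary, in some $\Omega_C$. Its boundary is mapped into $A_C$. By Lemma 6, the map extends to $W\to L(G)$.

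Now follow a whole edge $xy$ of $G$ through $D$. Each interior node $p$ contributes a closed walk in $H_p$, which is null-homotopic. The image of the edge is therefore homotopic to a path from $h_x$ to $x$ in $H_x$, then the edge $xy$, then a path from $y$ to $h_y$ in $H_y$. These connecting paths cancel along any closed walk. So $f$ has a left inverse, and $\pi_1(L(G))$ is a subgroup of a free group. ∎

### 3.2 Hexagons

The convex equilateral case of the next lemma is a classical exercise. We need it for arbitrary hexagons.

**Lemma 8.** *Let $x_1,y_1,x_2,y_2,x_3,y_3$ be points of the plane, with cyclically consecutive points at distance at most $1$. Then the $x_i$ lie in a closed unit disc, or the $y_i$ do.*

*Proof.* Suppose not. Two points of the same triple are at distance at most $2$. So each triple is an acute triangle whose smallest enclosing disc is its circumdisc, of radius greater than $1$.

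Fix the $y_i$. Move the $x_i$, subject to the six constraints, so as to maximize their enclosing radius $R$. Their circumcenter is $o=\sum\mu_ix_i$ with $\mu_i>0$ and $\sum\mu_i=1$. The squared enclosing radius of any triple is at least its $\mu$-weighted variance. Replacing $x_1$ by $x_1+h$ makes that variance
$$R^2+2\mu_1\langle x_1-o,h\rangle+\mu_1(1-\mu_1)|h|^2 .$$
Hence $x_1$ maximizes the linear function $\langle x_1-o,\cdot\rangle$ on the intersection of the two unit discs that constrain it.

Suppose one of these constraints is slack. Then $x_1$ maximizes the function on the other disc, with center $y$ say, so $y=x_1-(x_1-o)/R$. That disc meets the circumcircle only at $x_1$. But it contains a second $x_i$, which is a contradiction. The same argument applies to $x_2$ and $x_3$, so all six sides now have length $1$.

Let $\alpha\in[0,\pi]$ be the angle of the hexagon at a vertex. Let $\varphi\in(0,\pi)$ be the angle that its two neighbors subtend at the circumcenter of their triple, and let $R'>1$ be the circumradius. Then $\sin(\alpha/2)=R'\sin(\varphi/2)$, so $\alpha>\varphi$. The three angles $\varphi$ of each triple sum to $2\pi$, and therefore $\sum(\pi-\alpha)<2\pi$. This is impossible, since a closed polygon has total curvature at least $2\pi$. ∎

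### 3.3 Free Fundamental Groups

**Theorem 3.** *Every component of a P-LVR complex in $\mathbb R^2$, and every component of an LS-LVR complex in $\mathbb R$, has a free fundamental group. In particular, neither can be $\mathbb{RP}^2$ plus spheres.*

*Proof.* Let $G$ be a component of the bipartite graph with at least one edge. We verify the hypotheses of Lemma 7.

*The plain complex.* Increase the scale slightly, perturb the points, and rescale. We may then assume that the scale is $1$ and that no three points are collinear. Draw the edges as segments. Let $H_p$ consist of the pairs $xy$ of vertices of $G$ with
$$|x-p|+|p-y|\le1 .$$
These pairs are edges, and they include all edges through $p$. Let $x_p$ and $y_p$ be the nearest vertices to $p$ in each class. If $xy\in H_p$, then $xy_p$ and $x_py_p$ belong to $H_p$. So $H_p$ is connected.

Let $p\in\Omega_C$ and $xy\in H_p$. Suppose first that the broken line from $x$ through $p$ to $y$ meets an edge $x'y'$ of $C$, at a point $z$. Then
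$$|x-y'|+|x'-y|\le(|x-z|+|z-y|)+(|x'-z|+|z-y'|)\le2 .$$
So $xy'$ or $x'y$ is an edge, and $xy\in A_C$.

Otherwise $x$ and $y$ both lie in $\Omega_C$. Pad $C$ to length six by repeating an edge. By Lemma 8 and symmetry, we may assume that the closed unit discs about the $Y$-vertices of $C$ have a common point. Their union is star-shaped and contains the drawing of $C$, so it contains $\Omega_C$. Thus $x\in N_C$, and again $xy\in A_C$.

*The locally scaled complex.* Draw the edges as semicircles in the upper half-plane, and put $f_v(p)=|p-v|/\sqrt{\rho_v}$. For real $p$, let $H_p$ be the star of the vertex $p$. For $\operatorname{Im}p>0$, let $H_p$ consist of the pairs $xy$ with
$$f_x(p)f_y(p)\le\kappa\operatorname{Im}p.\tag{2}$$
Computing the area of the triangle $xpy$ in two ways gives
$$\frac{f_x(p)f_y(p)}{\operatorname{Im}p}=\frac{|x-y|}{\sqrt{\rho_x\rho_y}\,\sin\angle xpy}.$$
So these pairs are edges, and they include all edges through $p$. Minimizing $f_v(p)$ in each class shows, as before, that $H_p$ is connected.

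Let $p\in\Omega_C$ and $xy\in H_p$. The only real points of $\Omega_C$ are vertices of $C$. We may therefore assume that $\operatorname{Im}p>0$ and $x\notin\Omega_C$. The inscribed angle is constant on the circular arc from $x$ through $p$ to $y$, so (2) holds along that arc. Between $p$ and $x$, the arc meets an edge $x'y'$ of $C$ at a non-real point $z$. Multiplying the inequalities (2) for $xy$ and $x'y'$ at $z$ shows that $xy'$ or $x'y$ satisfies (2) there. Hence $xy\in A_C$. ∎

## 4 Consequences

### 4.1 Random Samples: Failure of Recovery

The recovery guarantee of [1] takes effect once the sample is large enough. For the LS-LVR complex with fixed $k$, large samples instead contain copies of the examples of Theorem 2. The isolation argument below is standard for random geometric complexes; compare [11].

**Theorem 4.** *Fix $k$, $\kappa$ and a finite connected simplicial complex $K$. Draw $n$ independent labeled points in $\mathbb R^d$, each class having positive probability. Assume one of the following.*

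1. *(Overlap.) We have $d\ge2$ and $\kappa>\kappa_d$. On some ball, both class densities lie between two positive constants.*
2. *(Noiseless labels.) We have $d\ge3$ and $\kappa>\kappa_{d-1}$. Some ball is cut in two by a $C^1$ hypersurface. In this ball, each class density lies between two positive constants on its own side and vanishes on the other.*

*Then there is $c>0$ such that, with probability tending to one, the LS-LVR complex has at least $cn$ components that are $K$ plus spheres in case 1, and at least $cn^{(d-1)/d}$ in case 2.*

*Proof.* Take the set $Z$ from Theorem 2, scaled to lie in the open unit ball. In case 2, take the separable set, with its separating hyperplane through the origin. Choose small disjoint balls around the points of $Z$, within which the points can move without changing the graph. Keep these balls inside the unit ball and, in case 2, away from the hyperplane.

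Choose $R>3$ such that $(t-1)^2>2\kappa^2(t+1)$ for all $t\ge R$, and put $h=n^{-1/d}$. Suppose that the sample points in $B(z,Rh)$ form exactly one such perturbed copy of $Z$, scaled by $h$ and centered at $z$. The copy has at least $k$ points of each class. Its local scales are therefore at most $2h$ and do not depend on the other samples. A sample at distance $th\ge Rh$ from $z$ has local scale at most $(t+1)h$, and is at least $(t-1)h$ from the copy. By the choice of $R$, it has no edge to the copy. So the copy contributes a component that is $K$ plus spheres.

In case 1, pack order $n$ disjoint balls $B(z,Rh)$ into the given ball. In case 2, center order $n^{(d-1)/d}$ of them on a compact patch of the hypersurface, and align the separating hyperplane with the tangent plane at each center. For large $n$, the small balls then lie on the correct sides.

Each small ball, with its prescribed label, has probability at least $c_1/n$. Each $B(z,Rh)$ has probability at most $c_2/n$. So each of the latter contains a copy with probability at least
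$$\frac{n!}{(n-|Z|)!}\Big(\frac{c_1}n\Big)^{|Z|}\Big(1-\frac{c_2}n\Big)^{n},$$
which is bounded away from zero. Changing one sample changes the number of copies by at most two. By the Efron-Stein inequality, this number has variance $O(n)$. Its mean has order at least $n^{2/3}$ in both cases, and Chebyshev's inequality completes the proof. ∎

*Remark.* The illustration in [1] uses $k=5$ and $\kappa\in[0.5,1.5]$. Take $k=5$, any fixed $\kappa\in(1,1.5]$, and uniform data in a cube of dimension $d\ge4$, labeled by a hyperplane through its center. For each prime $p$ and degree $j\ge1$, Theorem 4 shows that the integer homology $H_j$ of the LS-LVR complex has $p$-torsion with probability tending to one. The decision boundary itself is contractible.

### 4.2 Computation

In a fixed dimension, all the homology of an LČ complex can be computed in polynomial time from the alpha complex [12]. The P-LVR complex is tractable in each fixed degree, but not when the degree is part of the input, unless $\mathrm P=\mathrm{NP}$.

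**Corollary 1.** *For linearly separable labeled sets with rational coordinates in $\mathbb R^3$, it is NP-hard to decide, given $j$, whether the P-LVR complex at scale $1$ has $H_j=0$. Whether this complex is simply connected is undecidable.*

*Proof.* Fix a small absolute constant $q$ in Theorem 1. Since $S_e(t_l)\ge q^{4m}$, equation (1) and Lemma 2 let us round all coordinates to $O(m)$ bits without changing the graph. The construction thus takes polynomial time.

Given a graph $\Gamma$ and an integer $j$, it is NP-hard to decide whether $\tilde H_j(\mathrm{Cl}(\Gamma))=0$ [13]. Joining $\Gamma$ with three pairs of nonadjacent vertices suspends its clique complex three times. The result is connected, and the question moves to degree $j+3$, where the extra 2-spheres have no effect.

For the second claim, apply the construction to a triangulated presentation complex. Triviality of a finitely presented group is undecidable, by the Adian-Rabin theorem. ∎

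In the plane, by contrast, Theorem 3 shows that a connected P-LVR complex is simply connected exactly when $H_1=0$.

## 5 Conclusion

We have determined the least dimension in which each labeled Vietoris-Rips complex is universal up to 2-spheres. It is three for the plain complex and two for the locally scaled one. In these dimensions, and in all higher ones, the topological constraints obeyed by the labeled Čech complex are lost. With a fixed neighbor count and the parameters of Theorem 4, no sample size gives a recovery guarantee for the locally scaled complex.

The examples have limits. They are guaranteed only over a short interval of scales, so they do not produce long bars. The plain example is not a dense sample of its boundary. Our results therefore do not exclude recovery by the plain complex from dense samples, or by the locally scaled complex when $k$ grows with $n$. We have not treated $\kappa\le\kappa_d$, and we do not know whether the extra 2-spheres can always be removed in a fixed dimension.
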